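# Priors That Have Seen the Data: Exact Minimax Risk under Sample Overlap in Gaussian-Design Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene lists and coefficient values from published studies are often used as prior information in high-dimensional regression. These studies may have analyzed some of the current subjects, and it is rarely known which ones. We determine the worst-case value of such priors when each may depend arbitrarily on an unidentified fraction $\rho$ of the current sample. Our exact results cover linear and logistic regression with standard Gaussian covariates, an $s$-sparse coefficient vector of bounded norm, fixed $\rho>0$, $p/s\to\infty$ and $s\log(p/s)=o(n)$. If a bounded number of lists cover the support and have expected total length at most $s(p/s)^\kappa$, with $0<\kappa<1$, they multiply the minimax risk asymptotically by

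$$\sin^2\min\{\pi/2,\ \arcsin\sqrt\rho+\arcsin\sqrt\kappa\}.$$

They therefore give no first-order gain once $\rho+\kappa\ge1$. We extend the formula to many lists and to incomplete lists, attain it by convex programming, and find the sharp threshold for variable selection. If one of a fixed number $M$ of sparse coefficient priors is exactly correct and $s\log(p/s)\log^2n=o(n)$, the factor is $(1-1/M)\rho$. In the least favorable case, no weighting scheme finds the correct prior better than chance. A finite-sample oracle inequality covers correlated sub-Gaussian designs.

## 1 Introduction

Genomic studies measure many variables on few subjects, so it is natural to borrow findings from earlier publications. Following Jiang et al. (2016), we call these findings "priors". They usually take the form of relevant variable sets or coefficient values. Since their quality varies, Xu et al. (2026) proposed the adaptive Multi-Prior Lasso, which gives more weight to priors that agree with the current data.

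Agreement can also arise because a prior was computed from the same subjects. The breast cancer analysis of Xu et al. (2026) shows how easily this can occur. Its current data come from TCGA, and the three priors that together receive about 90% of the weight rely partly on TCGA. These priors may well be accurate. However, a study that has seen some of the current subjects has also seen their noise. Cross-validation does not remove this dependence, because the shared subjects can lie in every fold.

Our goal is to determine how much any method can gain from priors in this situation. We assume nothing about how a prior was produced, except that it used at most a fraction $\rho$ of the current sample.

Prior Lasso (Jiang et al., 2016) and weighted penalties (Bergersen et al., 2011; Tay et al., 2023) do not model overlap. The theory of transfer learning uses separate source and target samples (Li et al., 2022; Tian and Feng, 2023; Chakraborty and Maity, 2026). With independent samples, choosing among $M$ coefficient priors costs only $\log M/n$ (Tsybakov, 2003). In genetics, overlap is a documented source of bias (Ellis et al., 2024). Existing corrections use known overlap counts or genome-wide statistics from a specified analysis (Lin and Sullivan, 2009; Choi et al., 2023), and do not apply to an arbitrary published list.

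The closest theory is that of adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2020). In particular, Russo and Zou show that selecting on a fraction $\rho$ of the data reduces their bound on squared selection bias by the factor $\rho$. Such bounds concern the bias of a reported statistic. They leave open whether a better procedure could detect the overlap and undo it. To our knowledge, no minimax lower bound has addressed this question.

This paper makes three contributions. The exact results assume standard Gaussian covariates and the conditions in Section 2.2.

First, we find the exact first-order minimax risk for variable sets, as a function of their number, length, completeness and overlap. Without priors, it reduces to the classical $2s\log(p/s)/n$ (Donoho et al., 1992; Su and Candès, 2016). For lists that cover the support, the same formula gives the selection threshold.

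Second, for a single list we find the exact risk when the shared subjects are identified. This measures what is lost when a study does not report whom it analyzed.

Third, for a fixed number of coefficient priors we show that overlap changes the rate. Even if one prior equals the truth, the risk has order $\rho s\log(p/s)/n$ instead of $1/n$.

The lower bounds rest on one observation. A study that sees a random subsample can thin it, with a slight bias, so that the retained subjects carry a disproportionate share of the signal. The distribution of the full data set is unchanged, but true variables now look like variables that were overfitted on the retained subjects.

Section 2 presents the model, the estimators and their properties. Section 3 discusses the limitations. All proofs are in the appendices.

## 2 Methodology

The current data $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. with law $P_\beta$, where $X_i\in\mathbb R^p$ and

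$$f(Y_i\mid X_i)=\exp\{Y_i\theta_i-b(\theta_i)+c(Y_i)\},\qquad \theta_i=X_i^\top\beta .$$

Let $S$ be the support of $\beta$, let $s$ be an upper bound on its size, and let $\|\cdot\|$ be the Euclidean norm. Write

$$L=\log(p/s),\qquad F(\gamma)=E\,b(X^\top\gamma),\qquad \iota(\gamma)=E\,b''(X^\top\gamma).$$

In the linear model with unit noise variance, $\iota=1$. A prior is either a list $\mathcal X_m\subset\{1,\dots,p\}$ or a coefficient vector $\gamma_m$.

**Definition 1.** The $M$ priors have *overlap at most $\rho$* if there are a random element $\omega$, independent of the current data, and sets $I_m=I_m(\omega)\subset\{1,\dots,n\}$ with $|I_m|\le\rho n$, such that the $m$-th prior is a measurable function of $\omega$ and $(Z_i)_{i\in I_m}$.

Here $\omega$ represents external data and randomization. Its law and the functions may depend on $\beta$. The analyst observes only the current data and the priors.

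For lists, let $U=\bigcup_m\mathcal X_m$. Given $0\le r\le s\le k$, let $\mathcal C$ be the class of coefficient vectors and prior mechanisms with overlap at most $\rho$ and

$$\|\beta\|\le R,\qquad |S|\le s,\qquad E\sum_{m=1}^M|\mathcal X_m|\le k,\qquad |S\setminus U|\le r\ \text{ a.s.}$$

For coefficient values, let $\Theta_s$ be the set of $s$-sparse vectors of norm at most $R$. Let $\mathcal D$ be the class in which the priors lie in $\Theta_s$, have overlap at most $\rho$, and include at least one vector equal to $\beta$.

### 2.1 Overlap-adjusted estimators

We first form a one-step estimator that does not use the priors. Set $\delta_n=(sL/n)^{1/4}$, $n_0=\lceil\delta_nn\rceil$ and $n_1=n-n_0$. Let $\operatorname{soft}(x,t)$ denote coordinatewise soft thresholding. From the first $n_0$ subjects, compute

$$\tilde\xi=\operatorname{soft}\Big(\frac1{n_0}\sum_{i\le n_0}X_iY_i,\ \frac1{n_0}\Big(2L\sum_{i\le n_0}Y_i^2\Big)^{1/2}\Big),\qquad \tilde\beta=\mathop{\arg\min}_{\|\gamma\|\le R}\{F(\gamma)-\tilde\xi^\top\gamma\}.$$

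With residuals $e_i=Y_i-b'(X_i^\top\tilde\beta)$ for $i>n_0$, let

$$\bar\beta=\tilde\beta+\{\nabla^2F(\tilde\beta)\}^{-1}\frac1{n_1}\sum_{i>n_0}X_ie_i,\qquad \hat\sigma=\frac{\|e\|}{n_1\iota(\tilde\beta)}.$$

The noise in a listed coordinate of $\bar\beta$ has a part $u$ from shared subjects and a part $v$ from the others. The studies can search over $Mp$ values of $u$, but they report only about $k$ variables and cannot see $v$. This suggests the region

$$\mathcal K=\{(u,v):u^2+v^2\le a_1^2,\ |v|\le a_2\},\qquad a_1=\sqrt{2\log(Mp/s)},\quad a_2=\sqrt{2\log(k/s)}.$$

The same geometry appears in two-stage association studies (Skol et al., 2006) and in the generalized random energy model (Derrida, 1985). With $\rho_n=\min(1,\rho+\sqrt{\delta_n})$, define

$$t_0=\sqrt{2L},\qquad t_1=\min\Big\{t_0,\ \max_{(u,v)\in\mathcal K}\big(\sqrt{\rho_n}\,u+\sqrt{1-\rho_n}\,v\big)\Big\}.$$

Let $t(j)=t_1$ for $j\in U$ and $t(j)=t_0$ otherwise. The *overlap-adjusted Lasso* is

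$$\hat\beta^{L}=\mathop{\arg\min}_\gamma\Big\{\frac12\|\bar\beta-\gamma\|^2+\hat\sigma\sum_jt(j)|\gamma_j|\Big\}.\tag{1}$$

It uses $(s,k,\rho)$ but not $r$.

When $\rho$ is unknown, we use a nonnegative garrote (Breiman, 1995) with linear constraints, as in Yuan et al. (2009). Set $\hat\beta^G_j=\hat x_j\bar\beta_j$, where

$$\hat x\in\arg\min\Big\{\sum_j\bar\beta_j^2(1-x_j)^2:\ x\in[0,1]^p,\ \sum_jx_j\le s,\ \sum_{j\notin U}x_j\le r\Big\}.\tag{2}$$

This estimator uses $(s,r)$ but neither $\rho$ nor $k$. Both estimators are finally projected onto the ball of radius $R$.

For coefficient priors, we use a minimum distance rule in the manner of Yatracos (1985). Let $q(\theta)=E_\theta\tanh Y$ and $v_{ml}=(\gamma_m-\gamma_l)/\|\gamma_m-\gamma_l\|$, with $0/0=0$. Select

$$\hat m\in\mathop{\arg\min}_m\ \max_l\Big|\frac1n\sum_{i=1}^n\{\tanh Y_i-q(X_i^\top\gamma_m)\}\tanh(X_i^\top v_{ml})\Big|.\tag{3}$$

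This rule has no tuning parameter.

### 2.2 Statistical properties

**Condition 1.** The function $b$ is three times continuously differentiable on $\mathbb R$, $b''>0$, and $b''$ and $b'''$ are bounded. Also, $\|\beta\|\le R$ for a known constant $R>0$.

**Condition 2.** $X_i\sim N(0,I_p)$.

**Condition 3.** The bound $\rho\in(0,1]$ is fixed, $p/s\to\infty$, and $sL/n\to0$.

**Condition 4.** $r/s\to\alpha\in[0,1]$, $\log(k/s)/L\to\kappa\in(0,\infty)$, and $(\log M)/L\to\mu\in[0,\infty)$.

Condition 1 includes linear regression with known variance and logistic regression. Condition 4 measures the incompleteness, length and number of the lists. Define

$$\Psi(\rho,\kappa,\mu)=\begin{cases}\min\Big\{1,\ \big(\sqrt{\rho(1+\mu-\kappa)}+\sqrt{(1-\rho)\kappa}\big)^2\Big\},&\rho+\kappa<1,\\[4pt]1,&\rho+\kappa\ge1.\end{cases}$$

This function is continuous.

**Theorem 2.1.** *Assume Conditions 1–4.*

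*(i) The minimax risk is*

$$\inf_{\hat\beta}\sup_{\mathcal C}\ \iota(\beta)E\|\hat\beta-\beta\|^2=\big\{\alpha+(1-\alpha)\Psi(\rho,\kappa,\mu)+o(1)\big\}\frac{2s\log(p/s)}n,\tag{4}$$

*and both $\hat\beta^L$ and $\hat\beta^G$ attain it.*

*(ii) If $M=1$ and the analyst also observes $I_1$, then (4) holds with $\Psi$ replaced by $\min\{1,\kappa/(1-\rho)\}$, read as $1$ when $\rho=1$.*

The case $r=s$ gives the risk without priors. Thus $\Psi$ is the fraction of a variable's risk that remains after it has been listed. When $\mu=0$ and $\rho+\kappa\le1$, the formula is equivalent to

$$\arcsin\sqrt\Psi=\arcsin\sqrt\rho+\arcsin\sqrt\kappa .$$

For a single list with $\rho+\kappa<1$, identifying the shared subjects strictly lowers this fraction. As $\kappa\downarrow0$, it tends to zero if they are identified and to $\rho$ if they are not. If $\rho+\kappa\ge1$, the list gives no first-order gain in either case.

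**A Toy Example.** Suppose the lists cover the support and $\kappa=1/4$. Theorem 2.1 gives the following limits.

| Source of the lists | Risk relative to no priors |
|---|---|
| One study, $\rho\downarrow0$ | $1/4$ |
| One study, $\rho=1/4$, subjects identified | $1/3$ |
| One study, $\rho=1/4$, subjects unidentified | $3/4$ |
| $(p/s)^{1/4}$ studies, each with $\rho=1/4$, subjects unidentified | $\approx0.87$ |
| One study, $\rho=3/4$ | $1$ |

The same function determines when variables can be selected.

**Theorem 2.2.** *Assume Conditions 1–4 and $r=0$. For fixed $A>0$, let $\mathcal C_A\subset\mathcal C$ be the subclass in which $|\beta_j|\ge A\sqrt{2L/\{n\iota(\beta)\}}$ for all $j\in S$. Fix $\epsilon\in(0,1)$.*

*(i) If $A^2>\Psi$ and $\sqrt\Psi<A'<A$, then $\hat S=\{j\in U:|\bar\beta_j|>A'\hat\sigma\sqrt{2L}\}$ satisfies $\sup_{\mathcal C_A}P(|\hat S\triangle S|>\epsilon s)\to0$.*

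*(ii) If $A^2<\Psi$, then every selector satisfies $\sup_{\mathcal C_A}P\{|\hat S\triangle S|\ge(1-\epsilon)s\}\to1$.*

We next turn to coefficient values.

**Theorem 2.3.** *Assume Conditions 1–3, let $M\ge2$ be fixed, and suppose $sL\log^2n=o(n)$. Then*

$$\inf_{\hat\beta}\sup_{\mathcal D}\ \iota(\beta)E\|\hat\beta-\beta\|^2=\Big\{\Big(1-\frac1M\Big)\rho+o(1)\Big\}\frac{2s\log(p/s)}n .$$

*Moreover, for each $\rho'<\rho$ there are distributions on $\mathcal D$ with the following properties. A uniformly chosen prior $m^*$ equals $\beta$. Each other prior has $E\,\iota(\beta)\|\gamma_m-\beta\|^2\ge4\rho'sL/n$ for large $n$. Any weights $\hat w$ on the simplex, computed from the data and the priors, satisfy $E\hat w_{m^*}\le1/M+o(1)$.*

Xu et al. (2026) obtain consistent weights under separation conditions on the priors. Theorem 2.3 shows that, under overlap, no method has this property uniformly for errors of the displayed size.

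The last result allows correlated covariates, priors of any accuracy, and any sample size.

**Condition 5.** For a constant $K$ and all unit vectors $v$, $E\exp\{(X^\top v)^2/K^2\}\le2$ and $E(X^\top v)^2\ge K^{-2}$.

**Theorem 2.4.** *Let $n,M\ge2$, $1\le s\le p/4$ and $\rho\in[0,1]$.*

*(i) Under Conditions 1 and 5, any priors in $\Theta_s$ with overlap at most $\rho$ satisfy*

$$E\|\gamma_{\hat m}-\beta\|^2\le C\Big[E\min_m\|\gamma_m-\beta\|^2+\frac{\log M}n+\min\Big\{\frac{\rho sL}n,\ \rho^2\Big\}\Big].$$

*(ii) Under Conditions 1 and 2, if $\log M\le sL$, then*

$$\inf_{\hat\beta}\sup_{\mathcal D}E\|\hat\beta-\beta\|^2\ge c\min\Big[1,\ \frac{\log M}n+\min\Big\{\frac{\rho sL}n,\ \frac{\rho^2}{\log^2n}\Big\}\Big].$$

*The positive constants depend only on $b$, $R$ and $K$.*

On $\mathcal D$, the bounds match in order when $sL\log^2n\le\rho n$, and otherwise differ by at most a factor of order $\log^2n$. The term $\rho sL/n$ in the upper bound is of the type found by Russo and Zou (2020), and $\rho^2$ is the usual contamination rate (Chen et al., 2018). A small overlap therefore leaves an accurate prior useful even when $n\ll sL$.

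### 2.3 Computation

Under Condition 2, $F$ is radial and its Hessian is a rank-one perturbation of a multiple of the identity. Computing $\bar\beta$ takes $O(np)$ operations, apart from one-dimensional integrals and a one-dimensional convex minimization. Problem (1) is solved by soft thresholding, and (2) is a convex quadratic program. Rule (3) takes $O\{nMs+M^2(n+s)\}$ operations and evaluations of $q$.

## 3 Discussion

Under sample overlap, agreement with the current data cannot always distinguish a reliable prior from an overfitted one. The results quantify this limit and give estimators that reach it. They also support a simple reporting practice: a study that uses a public cohort should state which subjects it used.

The conclusions concern the worst case. The least favorable studies have a small selection bias that depends on $\beta$. When a study's sampling and analysis are fully known, a correction may do better.

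Several questions remain open. We have not obtained exact constants for correlated designs. Estimators (1) and (2) need $s$ and either $(k,\rho)$ or $r$, and we do not treat adaptation to all of these at once. We have also not closed the logarithmic gap in Theorem 2.4 when $\rho n<sL\log^2n$.

## Appendix A. Upper bounds in Theorems 2.1–2.3

Constants $c,C$ may change from line to line. All asymptotic bounds are uniform over the class considered.

If $W\ge0$ and $P(W>x)\le e^{-x^2/2}$ for all $x\ge0$, then integration gives

$$E(W-a)_+^2\le2e^{-a^2/2}\qquad(a\ge0).\tag{A.1}$$

This applies to the length of a standard normal vector in one or two dimensions.

Soft thresholding is 1-Lipschitz. Hence, for $\gamma$ supported on $S$, any $\sigma\ge0$ and any vector $t$ of nonnegative thresholds,

$$\|\operatorname{soft}(\gamma+\sigma g+z,\sigma t)-\gamma\|\le\sigma\|t_S\|+\sigma\|g_S\|+\sigma\|(|g|-t)_+\|+\|z\|.\tag{A.2}$$

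Plane geometry gives

$$\max_{\mathcal K}(\sqrt\rho\,u+\sqrt{1-\rho}\,v)=a_1\sin\min\Big\{\frac\pi2,\ \arcsin\sqrt\rho+\arcsin\min\Big(1,\frac{a_2}{a_1}\Big)\Big\}.\tag{A.3}$$

This is nondecreasing in $\rho$. It also shows that $t_1^2/(2L)\to\Psi$, including when $\kappa=0$.

Under Conditions 1 and 2, $Y-b'(X^\top\gamma)$ is uniformly sub-Gaussian for $\|\gamma\|\le R$. On this ball, $\iota$ and $\nabla^2F$ are Lipschitz, and $\iota$ and the eigenvalues of $\nabla^2F$ lie between positive constants. The matrix $\nabla^2F(\gamma)$ acts as $\iota(\gamma)$ on $\gamma^\perp$. By Stein's identity, $E(XY)=\nabla F(\beta)=\iota(\beta)\beta$.

**Lemma A.1.** *Assume Conditions 1–3 and $\log M=O(L)$. Uniformly over $\mathcal C$, there are a representation $\bar\beta=\beta+\hat\sigma g+z$ and an event $\mathcal E$ such that*

$$P(\mathcal E^c)=o(sL/n),\qquad \hat\sigma^2=\frac{1+O(\delta_n)}{n\iota(\beta)}\ \text{ on }\mathcal E .$$

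*Moreover, with $t=(t(j))_{j\le p}$, the quantity $\Delta=\hat\sigma\|g_S\|+\hat\sigma\|(|g|-t)_+\|+2\|z\|$ satisfies*

$$E(\Delta^21_{\mathcal E})\le C(L^{-1}+\delta_n^2)\,sL/n .$$

*Proof.* Let $V$ be a subspace of dimension at most two that contains $\beta$, and let $\Pi$ be the projection onto it. With independent standard normal vectors $X_i'$, set $G_i=(I-\Pi)X_i+\Pi X_i'$. The $G_i$ are i.i.d. standard normal and independent of all the pairs $(\Pi X_i,Y_i)$. Below, a normalized sum of the $G_i$ with zero denominator is replaced by an independent standard normal vector.

*Step 1: the pilot.* Take $V=\operatorname{span}(\beta)$ and $\sigma_0=(\sum_{i\le n_0}Y_i^2)^{1/2}/n_0$. Then

$$n_0^{-1}\sum_{i\le n_0}X_iY_i=\iota(\beta)\beta+\sigma_0g_0+z_0 .$$

Here $g_0$ is standard normal and independent of $\sigma_0$, and $z_0$ is the centered average of $\Pi(X_i-X_i')Y_i$. Both $\sigma_0$ and $\|z_0\|$ have $L^{10}$ norm $O(n_0^{-1/2})$.

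The function $t_0\sqrt s+\|(g_0)_S\|+\|(|g_0|-t_0)_+\|$ is 2-Lipschitz in $g_0$ and has mean $O(\sqrt{sL})$ by (A.1). Gaussian concentration gives the same bound for its $L^{10}$ norm. Strong convexity gives $\|\tilde\beta-\beta\|\le C\|\tilde\xi-\nabla F(\beta)\|$. Thus (A.2) yields

$$(E\|\tilde\beta-\beta\|^{10})^{1/10}\le C\sqrt{sL/n_0}\le C\delta_n^{3/2}.\tag{A.4}$$

*Step 2: the representation.* Condition on the pilot sample and take $V=\operatorname{span}(\beta,\tilde\beta)$ for the remaining subjects. The representation holds with $g=\sum_{i>n_0}G_ie_i/\|e\|$ and

$$z=\tilde\beta-\beta+\{\nabla^2F(\tilde\beta)\}^{-1}\frac1{n_1}\sum_{i>n_0}\Pi X_ie_i-\frac1{n_1\iota(\tilde\beta)}\sum_{i>n_0}\Pi X_i'e_i .$$

The conditional mean of $\Pi X_ie_i$ is $\nabla F(\beta)-\nabla F(\tilde\beta)$. The conditional mean of $z$ therefore has norm at most $C\|\tilde\beta-\beta\|^2$. Its conditional covariance has trace $O(1/n)$. By (A.4), $E\|z\|^2\le C(\delta_n^6+1/n)$.

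*Step 3: the event.* Put $I_m'=I_m\cap\{n_0+1,\dots,n\}$ and $I_0'=\{n_0+1,\dots,n\}$. Let $\mathcal E$ be the event that $\|\tilde\beta-\beta\|\le\delta_n$ and

$$\Big|\sum_{i\in I_m'}\{e_i^2-E(e_i^2\mid\tilde\beta)\}\Big|\le\delta_nn\qquad(0\le m\le M).$$

The sets $I_m'$ are independent of the data. By (A.4) and Bernstein's inequality,

$$P(\mathcal E^c)\le C\delta_n^5+2(M+1)\exp(-csL/\delta_n^2)=o(\delta_n^4)=o(sL/n).$$

On $\mathcal E$, $E(e_i^2\mid\tilde\beta)=\iota(\beta)+O(\delta_n^2)$. This gives the claim for $\hat\sigma$. For large $n$, it also gives $\hat\rho_m:=\|e_{I_m'}\|^2/\|e\|^2\le\rho_n$ for $1\le m\le M$.

*Step 4: the listed noise.* Condition on $\omega$, the pilot sample, and $(\Pi X_i,Y_i)_{i>n_0}$. This fixes $\mathcal E$, $\hat\sigma$ and each $\hat\rho_m$. Splitting the sum that defines $g$ according to $I_m'$ gives

$$g=\sqrt{\hat\rho_m}\,u^m+\sqrt{1-\hat\rho_m}\,v^m ,$$

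where $u^m$ and $v^m$ are independent standard normal vectors. The list $\mathcal X_m$ is now a function of $(G_i)_{i\in I_m'}$, so it is independent of $v^m$.

A point $(u,v)$ can be moved into $\mathcal K$ by first clipping $v$ and then shrinking radially. Its distance from $\mathcal K$ is thus at most $(|v|-a_2)_++(\|(u,v)\|-a_1)_+$. By the monotonicity in (A.3), on $\mathcal E$,

$$\|(|g|-t)_+\|^2\le\sum_j(|g_j|-t_0)_+^2+2\sum_m\sum_{j\in\mathcal X_m}(|v_j^m|-a_2)_+^2+2\sum_m\sum_j(\|(u_j^m,v_j^m)\|-a_1)_+^2 .$$

By (A.1), the unconditional expectation of the right side is at most

$$2pe^{-t_0^2/2}+4ke^{-a_2^2/2}+4Mpe^{-a_1^2/2}=10s .$$

Since $E\|g_S\|^2\le s$, the lemma follows. ∎

All final estimators lie in the ball of radius $R$, so $\mathcal E^c$ contributes $o(sL/n)$ to their risk. We work on $\mathcal E$ from now on.

**Upper bound in Theorem 2.1(i).** Let $B=rt_0^2+(s-r)t_1^2$. Since $t_1\le t_0$, (A.2) gives $\|\hat\beta^L-\beta\|\le\hat\sigma\sqrt B+\Delta$.

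The indicator of $S$ is feasible in (2). The first-order condition in its direction is

$$\sum_{j\in S}\bar\beta_j^2(1-\hat x_j)^2\le\sum_{j\notin S}\bar\beta_j^2\hat x_j(1-\hat x_j).$$

Before the final projection, we therefore have $\|\hat\beta^G-\bar\beta_S\|^2\le\sum_{j\notin S}\hat x_j\bar\beta_j^2$, where $\bar\beta_S$ is extended by zeros. For $j\notin S$,

$$|\bar\beta_j|\le\hat\sigma t(j)+\hat\sigma(|g_j|-t(j))_++|z_j|.$$

Also, $\sum_j\hat x_jt(j)^2\le B$. The triangle inequality gives $\|\hat\beta^G-\beta\|\le\hat\sigma\sqrt B+\Delta$. Both claims follow from Lemma A.1 and $B/(2sL)\to\alpha+(1-\alpha)\Psi$. ∎

**Upper bound in Theorem 2.1(ii).** If $\rho+\kappa\ge1$, use part (i). Otherwise, repeat the construction on $\lceil(1-\rho)n\rceil$ subjects outside $I_1$, obtaining $\bar\beta'=\beta+\hat\sigma'g'+z'$. Steps 1–3 apply to this subsample. The vector $g'$ is independent of $U$, so $E\sum_{j\in U}(|g_j'|-a_2)_+^2\le2s$.

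Use $\operatorname{soft}(\bar\beta_j',\hat\sigma'a_2)$ on $U$ and $\operatorname{soft}(\bar\beta_j,\hat\sigma t_0)$ elsewhere, and project onto the ball. Applying (A.2) on both parts bounds the normalized risk by

$$\frac{2L}nE\Big\{\frac\kappa{1-\rho}|S\cap U|+|S\setminus U|\Big\}+o(sL/n).$$

This is the required bound because $\kappa/(1-\rho)<1$. ∎

**Proof of Theorem 2.2(i).** A false positive requires $\hat\sigma(|g_j|-t(j))_++|z_j|\ge c\sqrt{L/n}$. A false negative requires $\hat\sigma|g_j|+|z_j|\ge c\sqrt{L/n}$. Hence $|\hat S\triangle S|\le Cn\Delta^2/L$ on $\mathcal E$. Apply Lemma A.1 and Markov's inequality. ∎

**Upper bound in Theorem 2.3.** Apply Lemma A.1 with $\mathcal X_m=\operatorname{supp}(\gamma_m)$, $k=Ms$ and $r=0$. Then $t_1^2/(2L)\to\rho$. Put $\tau=\hat\sigma t_1\sqrt s$ and

$$d_m=\max\Big\{\|(\bar\beta-\gamma_m)_{\mathcal X_m}\|,\ \max_l\|(\bar\beta-\gamma_m)_{\mathcal X_l}\|-\tau\Big\}.$$

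A correct prior has $d_m\le\Delta$. Bounding $\gamma_m-\gamma_l$ separately on $\mathcal X_m$ and $\mathcal X_l$ gives

$$\|\gamma_m-\gamma_l\|^2\le2(\tau+d_m+d_l)^2.\tag{A.5}$$

Let $\eta_n^2=(L^{-1}+\delta_n^2)^{1/2}sL/n$. Retain the priors with $d_m\le\min_ld_l+\eta_n$, and output the center of their smallest enclosing ball. By Jung's theorem, at most $M$ points of diameter $d$ have such a ball with squared radius at most $(1-1/M)d^2/2$. Its center lies in their convex hull.

If $\Delta\le\eta_n$, the correct prior is retained, and the squared error is at most $(1-1/M)(\tau+4\eta_n)^2$. Otherwise, (A.5) bounds it by $2(\tau+\eta_n+2\Delta)^2$. Lemma A.1 gives $P(\mathcal E,\Delta>\eta_n)\to0$, so the second case contributes $o(sL/n)$. ∎

## Appendix B. Lower bounds in Theorems 2.1–2.3

### B.1 Thinning and block distributions

Fix $\rho_0$ and $\eta$ with $0<\eta\le\rho_0/2$ and $\rho_0+2\eta\le\rho$. Let $T$ denote clipping to $[-\eta,\eta]$.

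Given a function $\pi(Z)\in[\rho_0-\eta,\rho_0+\eta]$, put each subject in a set $I$ independently with probability $\rho_0+\eta$. Then retain $i\in I$ in a set $J$ with probability $\pi(Z_i)/(\rho_0+\eta)$. We call this *thinning with $\pi$*. Given the data, the events $i\in J$ are independent with probabilities $\pi(Z_i)$. Yet $I$ is independent of the data, and constructing $J$ requires only the subjects in $I$. Data-dependent retention is also used in lower bounds for missing data (Ma et al., 2024).

To satisfy Definition 1, replace $I$ by the empty set if $|I|>\rho n$. This has probability at most $\exp(-c\eta^2n/\rho)$. For $e^{O(L)}$ studies, it changes the joint law by $o(1)$ in total variation. We therefore analyze the unmodified scheme.

Write $\iota_0=b''(0)$, $h=\sqrt{2L/n}$, $\bar Y_i=\{Y_i-b'(0)\}/\sqrt{\iota_0}$ and $W_{ij}=X_{ij}\bar Y_i$. We omit $i$ for a generic subject.

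A *block of type $(\nu,A)$*, with $0<\nu\le1$ and $A>0$, consists of $\lfloor e^{\nu L}\rfloor$ coordinates. One uniformly chosen coordinate has coefficient $a=Ah/\sqrt{\iota_0}$, and the others are zero. We draw $\beta$ from $s$ disjoint independent blocks of at most two fixed types. Then $\|\beta\|\to0$, $\iota(\beta)\to\iota_0$ and $EW_j^2\to1$. Each moment of $W_j$ is bounded. All limits below are uniform over the choices made in the blocks.

**Lemma B.1.** *Let $j$ be the nonzero coordinate of a block of type $(\nu,A)$, and let $\beta^0$ be $\beta$ with that coordinate set to zero. The following hold under $P_\beta$.*

*(a) The log likelihood ratio of the data for $\beta$ against $\beta^0$ is $A^2L+o_p(L)$.*

*(b) Let $\pi$ and $\pi^0$ take values in $[\rho_0-\eta,\rho_0+\eta]$. Suppose that $\pi^0(Z)\to\rho_0$ in probability and that, for a fixed $w$,*

$$\pi(Z)-\pi^0(Z)=w\sqrt{\rho_0(1-\rho_0)}\,hW_j+o(h)\quad\text{in }L^2 .$$

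*If $J$ is obtained by thinning with $\pi$, its conditional log likelihood ratio for $\pi$ against $\pi^0$ is $w^2L+o_p(L)$.*

*Proof.* In (a), one summand equals $aX_j\{Y-b'(X^\top\beta)\}+a^2X_j^2b''(\theta')/2$, for some $\theta'$ between $X^\top\beta$ and $X^\top\beta^0$. Its mean is $A^2h^2/2+o(h^2)$.

In (b), the conditional mean of one summand is $(\pi-\pi^0)^2/\{2\pi'(1-\pi')\}$, for some $\pi'$ between $\pi$ and $\pi^0$. The variables $(\pi-\pi^0)^2/h^2$ are uniformly integrable, and $\pi'\to\rho_0$ in probability. The mean is therefore $w^2h^2/2+o(h^2)$.

In both cases the summands are i.i.d. with second moment $O(h^2)$. Apply Chebyshev's inequality, using $nh^2=2L\to\infty$. ∎

The next lemma is the usual likelihood-ratio strong converse.

**Lemma B.2.** *Suppose an observation has law $Q_j$ when $j$ is the nonzero coordinate of a block $\mathsf B$ of type $(\nu,A)$. Suppose there are a law $Q_0$ and a constant $\nu'<\nu$ such that*

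$$\max_jQ_j\{\log(dQ_j/dQ_0)>\nu'L\}\to0 .$$

*Fix $\epsilon\in(0,1)$. Any estimator has squared error at least $(1-\epsilon)^2a^2$ on $\mathsf B$ with probability tending to one. Any selector has $\hat S\cap\mathsf B\ne\{j\}$ with probability tending to one.*

*Proof.* For any set $H\subset\mathsf B$ computed from the observation, with size at most a constant $d$,

$$\frac1{|\mathsf B|}\sum_jQ_j(j\in H)\le o(1)+\frac{e^{\nu'L}}{|\mathsf B|}\sum_jQ_0(j\in H)\le o(1)+\frac{de^{\nu'L}}{|\mathsf B|}\to0 .$$

Taking $d=1$ proves the selection claim.

An estimation error below $(1-\epsilon)a$ implies $\hat\beta_j\ge\epsilon a$ and $\|\hat\beta_{\mathsf B}\|\le2a$. Take $H=\{j'\in\mathsf B:\hat\beta_{j'}\ge\epsilon a\}$ when $\|\hat\beta_{\mathsf B}\|\le2a$, and $H=\emptyset$ otherwise. This set has size at most $4/\epsilon^2$. ∎

### B.2 Relevant variable sets

**Lemma B.3.** *Assume Conditions 1–4. Let $\nu\in(0,1]$, $\mu'\in[0,\mu]$, $A>0$ and $w\in\mathbb R$ satisfy*

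$$A^2<\nu,\qquad A^2+w^2<\nu+\mu',\qquad u:=\sqrt{\rho_0}\,A+\sqrt{1-\rho_0}\,w>\sqrt{(\nu+\mu'-\kappa)_+}.\tag{B.1}$$

*Then the minimax risk in (4) is at least $\{\alpha+(1-\alpha)A^2-o(1)\}2sL/n$. If $w=0$, this also holds when the sets $I_m$ are observed.*

*Proof. Step 1: construction.* Use $s-r$ *listed* blocks of type $(\nu,A)$ and $r$ *unlisted* blocks of type $(1,A_0)$, where $0<A_0<1$. Let $j_l$ be the nonzero coordinate of block $l$.

Use $M'=\min(M,\lceil e^{\mu'L}\rceil)$ studies, and leave any other lists empty. Assign each listed block to an independent uniform study $m_l$. Study $m$ obtains $J_m$ by thinning, with its own independent randomization, using

$$\pi_m(Z_i)=\rho_0+T\Big(\tilde wh\sum_{l:\,m_l=m}W_{ij_l}\Big),\qquad \tilde w=w\sqrt{\rho_0(1-\rho_0)}.$$

Choose $u_0$ with $\sqrt{(\nu+\mu'-\kappa)_+}<u_0<u$. The study performs marginal screening on $J_m$:

$$\mathcal X_m^0=\Big\{j\text{ in a listed block}:\ \sum_{i\in J_m}W_{ij}>u_0\Big(2L\sum_{i\in J_m}\bar Y_i^2\Big)^{1/2}\Big\}.$$

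It reports $\mathcal X_m=\mathcal X_m^0\cup\{j_l:m_l=m\}$. Thus $|S\setminus U|\le r$.

A null column is independent of the responses and of $J_m$, so it passes the screen with probability at most $e^{-u_0^2L}$. For every choice of the $j_l$ and $m_l$, and all large $n$,

$$E\sum_m|\mathcal X_m|\le s+sM'e^{(\nu-u_0^2)L}\le k .$$

The last inequality uses $\kappa>0$ and $\nu+\mu'-u_0^2<\kappa$. The construction therefore lies in $\mathcal C$.

Fix a listed block $l$ and condition on the choices in all other blocks. Let $O$ consist of the data and all the sets $J_m$. Let $Q_{j,m}$ be its law when $(j_l,m_l)=(j,m)$. Let $\pi_m^0$ be $\pi_m$ with the term for block $l$ omitted. Finally, let $Q_0$ be the law of $O$ under $\beta^0$ and the functions $\pi_m^0$.

*Step 2: the true variable passes the screen.* Work under $Q_{j,m}$. The arguments of $T$ in $\pi_m$ and $\pi_m^0$ are $O_p(h\sqrt s)=o_p(1)$. Since $T$ is 1-Lipschitz and equals the identity near zero,

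$$\pi_m-\pi_m^0=\tilde whW_j+o(h)\quad\text{in }L^2.\tag{B.2}$$

The variable $\pi_m^0\bar Y$ is a function of $Y$ and the covariates other than $X_j$. Stein's identity in $X_j$, applied to its conditional mean given $X$, yields

$$E(\pi_m^0W_j)=aE\big[\pi_m^0\bar Y\{Y-b'(X^\top\beta)\}\big]=\rho_0Ah+o(h).$$

Together with (B.2), this gives $E(\pi_mW_j)=\sqrt{\rho_0}\,uh+o(h)$. By Chebyshev's inequality,

$$\sum_{i\in J_m}W_{ij}=\{u+o_p(1)\}\sqrt{2Ln\rho_0},\qquad \sum_{i\in J_m}\bar Y_i^2=\{1+o_p(1)\}n\rho_0 .$$

So $j\in\mathcal X_m^0$ with probability tending to one. On that event, the reported lists equal a fixed function of $O$ and the other blocks. It suffices to bound procedures based on $O$.

*Step 3: the true variable cannot be located.* Write $dQ_{j,m}/dQ_0=\Lambda_j\Lambda_{j,m}$. The first factor is the likelihood ratio of the data, and the second is the conditional likelihood ratio of $J_m$. Lemma B.1 and (B.2) give, under $Q_{j,m}$,

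$$\log\Lambda_j=A^2L+o_p(L),\qquad \log\Lambda_{j,m}=w^2L+o_p(L).$$

For $m'\ne m$, the set $J_{m'}$ has the same conditional law as under $Q_0$. Hence $E\Lambda_{j,m'}=1$, and $(M')^{-1}\sum_{m'\ne m}\Lambda_{j,m'}=O_p(1)$. Under the mixture $Q_j=(M')^{-1}\sum_mQ_{j,m}$, it follows that

$$\log\frac{dQ_j}{dQ_0}\le\{A^2+(w^2-\mu')_++o_p(1)\}L .$$

By (B.1), $A^2+(w^2-\mu')_+<\nu$, so Lemma B.2 applies.

For an unlisted block, the lists are always functions of $O$ and the other blocks. The likelihood ratio is that of the data alone. Lemma B.2 applies because $A_0^2<1$.

Sum the expected errors over the blocks, and let $\epsilon\downarrow0$ and $A_0\uparrow1$. This proves the bound.

If $w=0$, the pairs $(I_m,J_m)$ are independent of the data and of $\beta$. Adding the $I_m$ to $O$ then changes none of the likelihood ratios. ∎

**Lower bound in Theorem 2.1(i).** Take $\nu=1$ and $\kappa'=\min(\kappa,1-\rho_0)$. The function

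$$\mu'\mapsto\sqrt{\rho_0(1+\mu'-\kappa')}+\sqrt{(1-\rho_0)\kappa'}$$

is continuous. At zero it is at most one, with equality if $\kappa'=1-\rho_0$. It therefore equals $\sqrt{\Psi(\rho_0,\kappa,\mu)}$ at some $\mu'\in[0,\mu]$.

Start from $(u,v)=(\sqrt{1+\mu'-\kappa'},\sqrt{\kappa'})$. Decrease $v$ slightly, and then increase $u$ by a much smaller amount. Set

$$A=\sqrt{\rho_0}\,u+\sqrt{1-\rho_0}\,v,\qquad w=\sqrt{1-\rho_0}\,u-\sqrt{\rho_0}\,v .$$

Then $A^2+w^2=u^2+v^2$ and (B.1) holds, with $A^2$ arbitrarily close to $\Psi(\rho_0,\kappa,\mu)$. Apply Lemma B.3 and let $\rho_0\uparrow\rho$. ∎

**Lower bound in Theorem 2.1(ii).** Take $w=\mu'=0$ and $A^2<\min\{1,\kappa/(1-\rho_0)\}$. Any $\nu$ slightly larger than $A^2$ satisfies (B.1). Apply Lemma B.3, increase $A^2$ to its bound, and let $\rho_0\uparrow\rho$. ∎

**Proof of Theorem 2.2(ii).** Use the construction for Theorem 2.1(i) with $r=0$ and a block amplitude strictly larger than the given $A$. It lies in $\mathcal C_A$ for large $n$. By Lemma B.2, the expected number of blocks selected without error is $o(s)$. Markov's inequality completes the proof. ∎

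### B.3 Prior coefficient values

Here we thin so that the subjects outside $J$ carry almost no information. Let

$$\lambda_\beta=\log\frac{dP_\beta}{dP_0},\qquad \varphi(x)=T\{(1-\rho_0)(1-e^{-x})\},\qquad \pi_\beta(Z)=\rho_0+\varphi\{\lambda_\beta(Z)\}.$$

The function $\varphi$ is 1-Lipschitz and smooth near zero, with $\varphi(0)=0$ and $\varphi'(0)=1-\rho_0$.

Draw $\beta$ from a distribution on a finite subset of $\Theta_s$ on which $\|\beta\|\le\delta$. Obtain $J$ by thinning with $\pi_\beta$, and set $D=(J,(Z_i)_{i\in J})$. Choose $m^*$ uniformly and let $\gamma_{m^*}=\beta$. Draw the other priors independently from the posterior distribution of $\beta$ given $D$. With the replacement of an oversized $I$ described in Section B.1, this is a distribution on $\mathcal D$.

**Lemma B.4.** *Assume Conditions 1 and 2, and let $\epsilon_n=4ne^{-c\eta/\delta}+e^{-c\eta^2n/\rho}$. Every estimator and every weight vector satisfy*

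$$E\|\hat\beta-\beta\|^2\ge\Big(1-\frac1M\Big)E\|\beta-E(\beta\mid D)\|^2-4\delta^2\epsilon_n,\qquad E\hat w_{m^*}\le\frac1M+\epsilon_n ,$$

*where the posterior quantities refer to the unmodified scheme.*

*Proof.* We have $\lambda_\beta=X^\top\beta\,\{Y-b'(\theta')\}$ for some $\theta'$ between $0$ and $X^\top\beta$. Its sub-exponential norm is at most $C\delta$ under both $P_\beta$ and $P_0$. Clipping requires $|\lambda_\beta|>\eta/2$, which has probability at most $2e^{-c\eta/\delta}$ under each law.

Wherever clipping does not occur,

$$(1-\pi_\beta)\,dP_\beta=(1-\rho_0)\,dP_0 .$$

Replacing the subjects outside $J$ by independent draws from $P_0$ therefore changes the joint law by at most $4ne^{-c\eta/\delta}$ in total variation. It leaves the law of $(\beta,D)$ unchanged. Including the possibility of an oversized $I$, the total change is at most $\epsilon_n$.

After this replacement, the $M$ priors are i.i.d. given $D$, whatever the value of $m^*$. Given $D$, they are also independent of the remaining data. Thus $m^*$ is uniform and independent of the data and the priors. It follows that $E\hat w_{m^*}=1/M$. With $\bar\gamma$ the average of the priors, we also obtain

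$$E\|\hat\beta-\beta\|^2\ge\frac1M\sum_mE\|\gamma_m-\bar\gamma\|^2=\Big(1-\frac1M\Big)E\|\beta-E(\beta\mid D)\|^2 .$$

We may assume $\|\hat\beta\|\le\delta$, so the loss is at most $4\delta^2$. Transferring these bounds to the original law proves the lemma. ∎

**Lower bound in Theorem 2.3.** Use $s$ blocks of type $(1,A)$ with $A^2<\rho_0$. Then $\delta=\|\beta\|$ satisfies $\delta\log n\to0$, so $\epsilon_n\to0$.

Fix a block and condition on the others. In $L^2$, we have $\lambda_\beta-\lambda_{\beta^0}=AhW_j+o(h)$. Both log ratios tend to zero in probability. The properties of $\varphi$ give

$$\pi_\beta-\pi_{\beta^0}=(1-\rho_0)AhW_j+o(h)\quad\text{in }L^2 .$$

Lemma B.1 applies with $w^2=A^2(1-\rho_0)/\rho_0$. The log likelihood ratio of the data and $J$ is therefore $(A^2/\rho_0)L+o_p(L)$. Since $A^2/\rho_0<1$, Lemma B.2 gives

$$E\|\beta-E(\beta\mid D)\|^2\ge\{1-o(1)\}\frac{2A^2sL}{n\iota_0}.$$

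Apply Lemma B.4, and let $A^2\uparrow\rho_0$ and $\rho_0\uparrow\rho$. This proves the risk bound.

A posterior draw has mean squared error $2E\|\beta-E(\beta\mid D)\|^2$. Choosing $\rho'<A^2<\rho_0$ proves the remaining claims. ∎

## Appendix C. Proof of Theorem 2.4

**Part (i).** The derivative $q'(\theta)=\operatorname{Cov}_\theta(\tanh Y,Y)$ is continuous, positive and bounded. Write $P=P_\beta$, let $\mathbb P_n$ be the empirical law, and define

$$f_{\gamma,v}(Z)=\{\tanh Y-q(X^\top\gamma)\}\tanh(X^\top v),\qquad \zeta=\max_{m,l}|(\mathbb P_n-P)f_{\gamma_m,v_{ml}}| .$$

Then $|f_{\gamma,v}|\le2$ and $|Pf_{\gamma,v}|\le C\|\gamma-\beta\|$. For $v=v_{ml}$,

$$Pf_{\gamma_l,v}-Pf_{\gamma_m,v}=P\big[\{q(X^\top\gamma_m)-q(X^\top\gamma_l)\}\tanh(X^\top v)\big]\ge c\|\gamma_m-\gamma_l\|.$$

To see the last inequality when $\gamma_m\neq\gamma_l$, note that the integrand is nonnegative. By Condition 5 and the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $|X^\top v|\ge c$ and $|X^\top\gamma_m|,|X^\top\gamma_l|\le C$. On that range, $q'$ is bounded below.

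Let $d_m$ be the criterion in (3). Since $v_{lm}=-v_{ml}$ and $d_{\hat m}\le d_l$, every $l$ satisfies

$$c\|\gamma_{\hat m}-\gamma_l\|\le d_{\hat m}+d_l+2\zeta\le C\|\gamma_l-\beta\|+4\zeta.\tag{C.1}$$

It remains to bound $\zeta$. Condition on $\omega$, fix $(m,l)$, and let $I=I_m\cup I_l$. Given the data in $I$, the centered sum over $I^c$ is sub-Gaussian with variance parameter $Cn$. The centered sum over $I$ is at most

$$V_I=\sup_{\gamma,v}\Big|\sum_{i\in I}\{f_{\gamma,v}(Z_i)-Pf_{\gamma,v}\}\Big|\le8\rho n$$

in absolute value. The supremum is over $\gamma\in\Theta_s$ and $2s$-sparse vectors $v$ with $\|v\|\le1$.

Symmetrize with independent signs $\varepsilon_i$, and write the product in $f$ using $xy=\{(x+y)^2-(x-y)^2\}/4$. The contraction inequality says that 1-Lipschitz maps vanishing at zero increase an expected absolute Rademacher supremum by at most a factor of two (Ledoux and Talagrand, 1991, Theorem 4.12). Apply it to the squares, and then to $q-q(0)$ and $\tanh$. This gives

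$$EV_I\le C\sqrt{|I|}+CE\sup_v\Big|\sum_{i\in I}\varepsilon_iX_i^\top v\Big|\le C\sqrt{|I|\,sL}.$$

The last step uses a $1/2$-net on each support, with at most $\binom p{2s}5^{2s}$ points in total.

By the bounded differences inequality, $V_I-EV_I$ is sub-Gaussian with variance parameter $Cn$. Taking a maximum over at most $M^2$ pairs gives

$$E\zeta^2\le C\Big[\frac{\log M}n+\min\Big\{\frac{\rho sL}n,\rho^2\Big\}\Big].$$

Together with (C.1), this proves part (i).

**Part (ii).** For $s\le p/4$, there are at least $e^{csL}$ binary vectors of weight $s$ with pairwise Hamming distances at least $s/2$ (Massart, 2007, Lemma 4.10). Normalize them, using four coordinate vectors instead if there are fewer than four. This gives a $1/2$-separated set $\mathcal V$ of $s$-sparse unit vectors with $\log|\mathcal V|\ge\max(\log4,csL)$.

First take the priors to be $\min(M,|\mathcal V|)$ fixed points of $\delta\mathcal V$, repeated if necessary. Since $\mathrm{KL}(P_\beta\|P_{\beta'})\le C\|\beta-\beta'\|^2$, Fano's inequality gives the lower bound $c\min(1,\log M/n)$ for $\delta^2$ of that order. For $M<4$, use the two-point bound. This proves the claim if $\rho n$ is below any fixed constant.

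Otherwise, use the construction of Section B.3 with $\rho_0=\rho/2$, $\eta=\rho/4$, and $\beta$ uniform on $\delta\mathcal V$, where

$$\delta=c_1\min\big\{\sqrt{\rho sL/n},\ \rho/\log n\big\}.$$

Compare the law of the data and $J$ with i.i.d. draws from $P_0$ and independent Bernoulli$(\rho_0)$ indicators. Since $|\pi_\beta-\rho_0|\le|\lambda_\beta|$, the mutual information between $\beta$ and $D$ is at most

$$n\max_\beta\Big\{\mathrm{KL}(P_\beta\|P_0)+\frac{E_\beta\lambda_\beta^2}{\rho_0(1-\rho_0)}\Big\}\le\frac{Cn\delta^2}\rho\le\frac14\log|\mathcal V|$$

for small $c_1$. By Fano's inequality, every guess of $\beta$ from $D$ is wrong with probability at least $1/4$. Hence $E\|\beta-E(\beta\mid D)\|^2\ge\delta^2/64$.

For small $c_1$ and large $\rho n$, we have $\epsilon_n\le10^{-3}$. Lemma B.4 then bounds the risk below by $(1/128-0.004)\delta^2$. Taking the larger of the two lower bounds proves part (ii). ∎
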